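# How Informed Must Posterior Sampling Be? A Pessimistic Tale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following question: when posterior sampling is warm-started with expert demonstrations, what is lost by modelling the expert wrongly, or not at all? We first study the partially informed agent, which adds the demonstrated transitions to its counts. It can be exponentially worse than an agent that discards the data, even if the expert is perfect and the prior is a correct product of Beta distributions. With $S$ states, two actions, horizon $H$ and $L$ demonstrations, it can lose order $H\min\{1,\sqrt{SH/L}\}$ in each of $\exp(\Omega(H\min\{S,L\}))$ episodes, and we prove matching upper bounds. We then study an agent that misjudges the expert's deliberateness by a factor $\rho$, and find the exact exponent of its worst-case Bayesian regret. For every fixed $\rho\ne1$, this regret grows exponentially with the size of the dataset. For $\rho>2$, the rate $\sqrt T$ itself degrades to $T^{1-1/\rho}$.

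## 1 Introduction

The simplest way to give demonstrations to a reinforcement learning (RL) agent is to treat them as its own experience. For posterior sampling (PSRL) with a conjugate prior, this only means incrementing some counts. The step looks harmless, since the transitions are real and the prior is correct.

Hao, Jain, Tang and Wen (2023a) call such an agent *partially informed*. Their *informed* agent, iPSRL, also uses the likelihood of the expert's actions, which follow a softmax rule with deliberateness $\beta$. Under gap assumptions and for large $\beta$, they prove that its Bayesian regret decays exponentially in the dataset size $N$. Their experiments suggest that much less information would still be useful: partial information beats no data, and a value of $\beta$ of the right order works about as well as the true one.

In this paper, we determine how far guarantees for posterior sampling extend in these two directions. In both, the worst-case dependence on the dataset is exponential *growth*.

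For the partially informed agent with a perfect expert, the worst-case regret per episode is $\Theta(H\min\{1,\sqrt{SH\log A/L}\})$ over an exponentially long range of episodes. For two actions, this is attained by a correct prior with independent Beta rows (Theorem 3.4). The cause is a selection effect. The expert tends to reveal the parameters that carry little option value, so the agent underrates the region that the expert chose to visit.

For an agent that assumes deliberateness $\rho\beta$, the exponent of the worst-case regret is given by a Rényi divergence between two softmax distributions (Theorem 4.3). Five states and one unknown transition probability suffice to attain it. All our results concern exact sampling from the agent's belief. We make no claim about the RLSVI approximations used in the experiments of Hao et al.

**Related Work.** PSRL has polynomial Bayesian regret under every correct prior (Osband et al., 2013), and its leading term is minimax optimal (Goo and Hong, 2026). Guarantees with demonstrations are known for bandits (Hao et al., 2023b), episodic MDPs (Hao et al., 2023a) and average-reward MDPs (Tang et al., 2026). They all assume a correct model of the expert. That a parameter-dependent sampling mechanism cannot be ignored in inference goes back to Rubin (1976).

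The closest lower bounds concern wrong priors. Liu and Li (2016) show that Thompson sampling can have regret $\Omega(\sqrt{T/p})$ when the true model has prior mass $p$. Our Lemma A.1 adapts their instance and their martingale. Zhang and Combes (2021) obtain regret exponential in the dimension for semi-bandits, in an environment that is atypical for the prior. Like them, we use the fact that a sum of many independently sampled terms is rarely optimistic. Simchowitz et al. (2021) bound sensitivity to the prior in total variation. Our upper bounds combine a change of measure, as in Russo and Van Roy (2014), with the squared-error estimate of Hao et al. (2023a).

In reward learning, a wrong softmax temperature preserves the ordering of policies (Skalse and Abate, 2023), and overrating the demonstrator has been found more harmful than underrating it (Ghosal et al., 2023).

In our setting the prior is correct and the environment is drawn from it, so any error in the belief has to be created by the demonstrations. Can they create a large one, how much does it cost per episode, and how long does it last? To our knowledge, these questions were open.

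## 2 Preliminaries

**Episodic Reinforcement Learning.** An MDP has $S$ states, $A\ge2$ actions and periods $0,\dots,H$, with no action in period $H$. The initial distribution and the rewards $r_h\in[0,1]$ are known. The transition kernel $\theta^*$ is drawn from a known prior $\mu_0$. We call these data an *instance*. A *row* is a distribution $P^\theta(e)=P_h^\theta(\cdot|s,a)$, where $e=(h,s,a)$.

Let $J_\pi^\theta\in[0,H+1]$ be the value of policy $\pi$ in model $\theta$. Let $\pi^*(\theta)$ be the policy that is greedy for $Q^*(\cdot\,;\theta)$, with fixed tie-breaking, and put $\pi^*=\pi^*(\theta^*)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Offline Datasets.** The dataset $\mathcal D_0$ holds $L\ge1$ expert episodes, independent given $\theta^*$, and so $N=HL$ transitions. Let $\sigma_a(x)=e^{x_a}/\sum_be^{x_b}$. An expert of deliberateness $\beta$ follows $\pi_h^\beta(\cdot|s;\theta^*)=\sigma(\beta Q_h^*(s,\cdot\,;\theta^*))$. The *perfect* expert follows $\pi^*$.

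**The Agents.** Let $\mathcal D_{t-1}$ contain all offline and online data before episode $t$. The agent $\phi^{\tilde\beta}$ forms the belief
$$\mu_t(d\theta)\propto\mu_0(d\theta)\prod_{(h,s,a)\in\mathcal D_0}\pi_h^{\tilde\beta}(a|s;\theta)\prod_{(h,s,a,s')\in\mathcal D_{t-1}}P_h^\theta(s'|s,a),$$
samples $\tilde\theta_t\sim\mu_t$, and plays $\tilde\pi_t=\pi^*(\tilde\theta_t)$. Thus $\phi^\beta$ is iPSRL and $\phi^0$ is the partially informed agent. The *uninformed* agent runs PSRL without $\mathcal D_0$.

**The Notion of Regret.** Put $Z_t=J_{\pi^*}^{\theta^*}-J_{\tilde\pi_t}^{\theta^*}\ge0$, $\mathrm{Reg}=\sum_{t\le T}Z_t$ and $\mathfrak{BR}_T=\mathbb E[\mathrm{Reg}]$. The belief is *exact* if each $\mu_t$ is the conditional law of $\theta^*$ given the agent's data. For a large absolute constant $C_0$, let
$$B=C_0H^4S^2A\log^2(2HSAT).$$

**Lemma 2.1.** *If the belief is exact, then $\mathbb E[\mathrm{Reg}^2]\le BT$.*

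The proof is in Appendix A. In particular, the informed and uninformed agents both have $\mathfrak{BR}_T\le\sqrt{BT}$ on every instance.

**Conventions for the Examples.** Each example starts in a fixed state with actions `enter` and `quit`. Quitting leads to a known deterministic track with total reward $v\in(0,H]$, so it leaves the belief unchanged. Any action that we do not describe leads to an absorbing sink, and any reward that we do not describe is zero. States are reused across periods.

## 3 The Partially Informed PSRL Algorithm

Throughout this section the agent is $\phi^0$ and the expert is perfect.

### 3.1 A Regret Upper Bound

**Theorem 3.1.** *On every instance,*
$$\mathfrak{BR}_T(\phi^0)\le\min\left\{(H+1)T\sqrt{\frac{2SH\log A}{L}}+C\sqrt{BTH\log A},\ \ \sqrt{A^{H\min\{S,L\}}BT}\right\}.$$

*Proof.* For each of the $A^{SH}$ deterministic policies $\pi$, let $\mathbb P_\pi$ describe the experiment in which $\pi$ generates $\mathcal D_0$ regardless of $\theta^*$. The belief is exact under $\mathbb P_\pi$, and $\mathbb P_\pi$ agrees with the true law on $\{\pi^*=\pi\}$. Hence, for nonnegative random variables $F_\pi$,
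$$\mathbb E[F_{\pi^*}]\le\sum_\pi\mathbb E_\pi[F_\pi].\tag{1}$$
Lemma 2.1 now gives $\mathbb E[\mathrm{Reg}^2]\le A^{SH}BT$. The belief is also exact when the expert acts uniformly at random, and the true law has density at most $A^{N}$ with respect to that experiment. This proves the second bound.

For the first bound, optimality of $\tilde\pi_t$ in $\tilde\theta_t$ gives
$$Z_t\le X_t+Y_t,\qquad X_t=J_{\pi^*}^{\theta^*}-J_{\pi^*}^{\tilde\theta_t},\quad Y_t=J_{\tilde\pi_t}^{\tilde\theta_t}-J_{\tilde\pi_t}^{\theta^*}.\tag{2}$$
Let $\hat J$ be the average return in $\mathcal D_0$. By Hoeffding's lemma, $\mathbb E_\pi\exp(\lambda(J_\pi^{\theta^*}-\hat J))\le\exp(\lambda^2(H+1)^2/(8L))$ for all real $\lambda$. By exactness, the same holds with $\tilde\theta_t$ in place of $\theta^*$. Cauchy–Schwarz and (1) yield
$$\mathbb Ee^{\lambda X_t}\le A^{SH}e^{\lambda^2(H+1)^2/(2L)}.$$
Jensen's inequality with the best $\lambda>0$ gives $\mathbb EX_t\le(H+1)\sqrt{2SH\log A/L}$.

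It remains to bound $Y_t$, using the variable $\Xi$ of Appendix A. By (1), the tail bound (7) holds under the true law with an extra factor $A^{SH}$. So $\mathbb E\,\Xi\le C(SH\log A+\log T)$, and (6) gives $\sum_t\mathbb EY_t^2\le CBH\log A$. Cauchy–Schwarz finishes the proof. ∎

### 3.2 A Lower Bound for Independent Beta Priors

We now show that the linear term in Theorem 3.1 is present even when the agent does nothing but update independent Beta distributions.

**Construction of the fork MDP.** Let $S\ge5$ and $H\ge6$. For a large absolute constant $M_0$, set
$$m=\min\{S-4,L\},\qquad k=\lfloor H/6\rfloor,\qquad M=M_0\max\{1,L/(mk)\},$$
$$K=4kM,\qquad\bar z=\frac1{4k},\qquad\delta=\frac1{(4k-1)\sqrt M},\qquad\tau=\frac1{100}.$$

After entering, the agent must survive $k$ blocks of three periods each. Failure leads to the sink. A survivor collects reward 1 in each of the remaining $R=H-3k\ge H/2$ periods. Block $i$ starts at a hub, which sends the agent to one of $m$ *forks* $e=(i,j)$ uniformly at random. A fork has two actions:

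- `safe` leads to a state with known survival probability $(1-\bar z)(1-\tau\delta)$.
- `risky` leads with probability $p_e$ to a private state with survival probability $1-z_e$. Otherwise it leads to a state with known survival probability $1-\bar z$.

The only unknowns are $p_e\sim\mathrm{Beta}(1,1)$ and $z_e\sim\mathrm{Beta}(M,K-M)$, all independent. Each period uses at most $m+4$ states.

Put $\xi_e=(M-Kz_e)/\sqrt M$, so that $1-z_e=(1-\bar z)(1+\delta\xi_e)$. The better action at fork $e$ survives with probability $(1-\bar z)(1+\delta g_e)$, where $g_e=\max\{p_e\xi_e,-\tau\}$. The optimal value of entering is therefore
$$V(\theta)=R(1-\bar z)^k\prod_{i=1}^k\Big(1+\frac\delta m\sum_{j=1}^mg_{(i,j)}\Big).\tag{3}$$
Let $\bar g=\mathbb Eg_e\in[0,1]$.

A large $p_e$ makes the value of `risky` more variable. This raises the expected value of the fork, because `safe` caps the downside. It also makes `risky` less likely to be optimal. The expert therefore tends to reveal small values of $p_e$ and to leave large ones unobserved, and the agent redraws the unobserved ones from the prior.

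**Lemma 3.2.** *Draw the parameters of one fork from the prior, and let the expert pass through it $n$ times. Let $\tilde g$ be the value of $g$ at a sample from the updated Beta distributions. There are absolute constants $c_0\in(0,1)$ and $C$ such that, for all $M,k\ge1$,*

*(a) $\mathbb E\tilde g\le\bar g-c_0\mathbf 1\{n\ge1\}+C(n/K)^{1/4}$;*

*(b) $\mathbb E\exp(\lambda(\tilde g-\mathbb E\tilde g))\le e^{C\lambda^2}$ for $0\le\lambda\le1$.*

The proof is in Appendix B. Over $mk$ forks the biases add up to order $mk$, while the fluctuations have order $\sqrt{mk}$. We place the value of quitting inside this gap:
$$v=R(1-\bar z)^k\exp\big(k\delta(\bar g-c_0/10)\big).$$
For $M_0\ge4$ we have $v\in[R/2,R]$.

**Lemma 3.3.** *If $M_0$ and $mk$ exceed suitable absolute constants, then with probability at least $1/10$ both*
$$V(\theta^*)\ge v+cH/\sqrt M\qquad\text{and}\qquad\mu_1(V\ge v)\le e^{-c\,mk}.$$

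The proof is in Appendix C.

**Theorem 3.4.** *Let $S\ge5$, $H\ge6$ and $H\min\{S,L\}\ge C$. There is an instance whose unknown rows have independent Beta priors and on which, for every $T$,*
$$\mathfrak{BR}_T(\phi^0)\ge cH\min\left\{1,\sqrt{SH/L}\right\}\,\min\left\{T,\ e^{cH\min\{S,L\}}\right\}.$$

*Proof.* Work on the event of Lemma 3.3. The belief does not change until the agent first enters. So, with probability at least $1/2$, the agent quits in all of the first $\lfloor e^{cmk}/2\rfloor$ episodes, and each of them costs at least $cH/\sqrt M$. Finally, $mk\ge H\min\{S,L\}/60$ and $M\le M_0\max\{1,60L/(SH)\}$. ∎

### 3.3 Correlated Priors

Correlated priors also attain the dependence on $A$ and the exact exponent in Theorem 3.1.

**Construction of the lock MDP.** Entering leads to one of $m$ corridors, chosen uniformly. Each corridor has $k$ doors, followed by a coin toss. Success in the toss pays a total of $R=H-k-1$, and quitting pays $v=R/2$.

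In a *lock* model, one action opens each door, the other actions lead to the sink, and the coin has success probability $1/2+\gamma$. In the *decoy* model, every action opens every door and the coin has success probability $1/2-\gamma$. The prior gives mass $1/2$ to the decoy and spreads the rest evenly over the $A^{mk}$ locks.

When the truth is a lock, the agent is drawn to the decoy. It concludes that any actions would have worked and that the expert was lucky with the coin.

**Theorem 3.5.** *Let $S\ge3$, $H\ge4$ and $m=\min\{S-2,L\}$.*

*(a) On some instance, for every $T$,*
$$\mathfrak{BR}_T(\phi^0)\ge cH\min\left\{1,\sqrt{SH\log A/L}\right\}\min\{T,A^{cmH}\}.$$

*(b) For every $T$, on some instance,*
$$\mathfrak{BR}_T(\phi^0)\ge ce^{-m}\min\left\{T/\sqrt L,\ \sqrt{A^{m(H-2)}T}\right\}.$$

The proof is in Appendix D.

**Remark 3.6.** (a) For $BL\le T\le A^{cH\min\{S,L\}}$, the worst-case regret equals $HT\min\{1,\sqrt{SH\log A/L}\}$ up to absolute constants. For $A=2$, independent Beta priors attain it. By comparison, behavior cloning has regret $O(HT\cdot SH/L)$ with no online learning (Rajaraman et al., 2020).

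(b) For large $T$, the worst-case regret is $A^{(1-o(1))H\min\{S,L\}/2}\sqrt T$ as $S,H\to\infty$, up to the factor $\sqrt B$. While $L\le S$, each demonstrated transition multiplies it by about $\sqrt A$.

(c) The lower bounds also hold for all sufficiently large finite $\beta$. In both constructions, as $\beta\to\infty$, the law of $(\theta^*,\mathcal D_0)$ converges in total variation to that for the perfect expert, once the irrelevant actions in the sink are erased.

## 4 Misspecifying the Expert's Deliberateness

Now let the expert have deliberateness $\beta\in(0,\infty)$, and let the agent use $\tilde\beta=\rho\beta$ with $\rho>0$. For $\alpha\ge1$, define
$$\kappa_\alpha(\rho)=\sup_{x\in\mathbb R^A}\sum_a\sigma_a(x)^\alpha\sigma_a(\rho x)^{1-\alpha}.$$
Shifting $x$ so that $\max_ax_a=0$ shows that
$$\kappa_\alpha(\rho)\le A^\alpha\quad\text{whenever }\alpha\ge\rho(\alpha-1).\tag{4}$$

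**Lemma 4.1.** *On every instance and for every $\alpha\in[1,2]$,*
$$\mathfrak{BR}_T(\phi^{\rho\beta})\le\sqrt B\,\big(\kappa_\alpha(\rho)^NT\big)^{1/\alpha}.$$

*Proof.* We have $\mathrm{Reg}\le2HT\le\sqrt B\,T$, which settles $\alpha=1$. Otherwise, let $\tilde{\mathbb P}$ describe the experiment in which the expert really has deliberateness $\rho\beta$. The density $W=d\mathbb P/d\tilde{\mathbb P}$ is a product of $N$ ratios of action probabilities. Conditioning on one step at a time gives $\tilde{\mathbb E}W^\alpha\le\kappa_\alpha(\rho)^N$.

The belief is exact under $\tilde{\mathbb P}$. With $\alpha'=\alpha/(\alpha-1)\ge2$, Lemma 2.1 gives $\tilde{\mathbb E}[\mathrm{Reg}^{\alpha'}]\le(\sqrt B\,T)^{\alpha'-2}BT$. Now apply Hölder's inequality to $\tilde{\mathbb E}[W\,\mathrm{Reg}]$. ∎

We next show that one unknown row is enough to attain this whole family of bounds.

**Construction of the one-coin MDP.** Let $k=H-2\ge1$. Fix $x_h,y_h\in\mathbb R^A$ for $1\le h\le k$, together with $\gamma\in(0,1/4]$ and $\epsilon\in(0,1/2]$. Let $D\ge1/\rho$ bound every $|x_{h,a}|+|y_{h,a}|/\rho$, and assume $\beta\ge2D/(\epsilon\gamma)$.

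Entering leads to the state `main`. For $1\le h\le k$, define
$$r_h(a)=\frac12+\frac{x_{h,a}+y_{h,a}/\rho}{2\beta},\qquad\epsilon_h(a)=\frac{3\epsilon}4+\frac{x_{h,a}-y_{h,a}/\rho}{2\beta\gamma}\in[\epsilon/2,\epsilon].$$
At `main`, action $a$ pays $r_h(a)$. It leads to the state `coin` with probability $\epsilon_h(a)$ and to the state `fair` with probability $\epsilon-\epsilon_h(a)$. The remaining mass $1-\epsilon$ stays at `main` if $h<k$, and goes to `coin` if $h=k$.

The states `coin` and `fair` wait until period $H-1$ and then toss a coin for a terminal reward of 1. At `fair` the success probability is $1/2$. At `coin` it is $1/2\pm\gamma$ in model $\theta^\pm$, and the prior is uniform on these two models. Let $V^\pm$ be the optimal value of entering, and set $v=V^-+1/(\rho\beta)$.

Consider the arrays $\mathbf a$ of actions taken at `main` in $L$ episodes and $k$ periods. Let $\mathsf p$, $\tilde{\mathsf p}$ and $\mathsf q$ be the product laws on such arrays with factors $\sigma(x_h)$, $\sigma(\rho x_h)$ and $\sigma(y_h)$, respectively.

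**Lemma 4.2.** *Put $U(\mathbf a)=(9A)^{-L}\mathsf q(\mathbf a)/\tilde{\mathsf p}(\mathbf a)$. In the one-coin MDP,*
$$\mathfrak{BR}_T(\phi^{\rho\beta})\ge c\gamma A^{-L}(1-\epsilon)^N\sum_{\mathbf a}\mathsf p(\mathbf a)\min\{1,U(\mathbf a)\}\min\{T,U(\mathbf a)/\gamma^2\}.$$

The proof is in Appendix E.

**Theorem 4.3.** *Fix $S\ge5$, $A\ge2$ and $\rho>0$. Let $\mathfrak R_\rho(H,L,T)$ be the supremum of $\mathfrak{BR}_T(\phi^{\rho\beta})$ over all instances and all $\beta$.*

*(a) Fix $\omega>0$ and let $T=\lceil e^{\omega N}\rceil$. As $H\to\infty$, with $L\ge1$ varying arbitrarily,*
$$\frac1N\log\mathfrak R_\rho(H,L,T)\longrightarrow\inf_{1\le\alpha\le2}\frac{\omega+\log\kappa_\alpha(\rho)}\alpha.\tag{5}$$

*(b) If $\rho\ne1$, there is $c'=c'(\rho,A)>0$ with the following property. For all $H\ge1/c'$ and $\beta\ge H/c'$, a single instance has $\mathfrak{BR}_T(\phi^{\rho\beta})\ge c'\min\{T,e^{c'N}\}$ for all $L$ and $T$.*

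*(c) If $\rho>2$, and $H\ge3$ and $L$ are fixed, then $\mathfrak R_\rho(H,L,T)$ is $\Omega(T^{1-1/\rho})$ and $O(T^{1-1/\rho}\log T)$ as $T\to\infty$.*

The proof is in Appendix F. All three lower bounds use a single unknown row, so their priors are independent across rows.

**Remark 4.4.** (a) For $\rho<2$ and large $\omega$, the infimum in (5) is attained at $\alpha=2$ (Appendix F). The worst-case regret is then $\kappa_2(\rho)^{N/2}\sqrt T$, up to a factor $e^{o(N)}$. With $\Phi(x)=\sum_ae^{x_a}$,
$$\kappa_2(\rho)=\sup_x\frac{\Phi(\rho x)\,\Phi((2-\rho)x)}{\Phi(x)^2}=\kappa_2(2-\rho).$$
Underrating and overrating $\beta$ by the same fraction therefore have the same exponent. At $\rho=0$ the formula gives $A$, in agreement with Remark 3.6(b).

(b) At `main`, the action gaps scale as $1/\beta$. The instances for parts (a) and (b) therefore lie outside the large-$\beta$ hypothesis of the exponential-decay theorem of Hao et al. (2023a). What they rule out is an extension of that paper's polynomial bound, which holds for every prior.

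(c) The exponential loss comes from committing to one value of $\beta$. Suppose the agent averages the likelihood over a prior $f$ on $\beta$. For $s\in[0,1]$ and $\max_ax_a=0$, we have $e^{sx_a}\ge e^{x_a}$ and $\Phi(sx)\le A^{1-s}\Phi(x)$, so $\sigma_a(sx)\ge A^{s-1}\sigma_a(x)$. The true law thus has density at most $A/f([\beta-\beta/N,\beta])$ with respect to the experiment in which $\beta\sim f$. By Lemma 2.1,
$$\mathfrak{BR}_T\le\sqrt{ABT/f([\beta-\beta/N,\beta])}.$$
For a positive continuous density, this grows only as $\sqrt N$.

## 5 Conclusions

We asked whether the guarantees for informed posterior sampling survive when the agent's model of the expert is missing or inexact. They do not, and we measured the failure with matching upper and lower bounds. In the worst case, a model of the expert is needed even to make demonstrations safe to use.

Our constants for Beta priors are small, so Theorem 3.4 is a statement about scaling. The best exponent for independent priors remains open, as does the worst-case regret of the partially informed agent at a fixed finite $\beta$.

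## A Auxiliary Lemmas

*Proof of Lemma 2.1.* The bound on $Y_t$ follows Appendix B of Hao et al. (2023a). Let $n_t(e)$ count the online visits to row $e$ before episode $t$, and let $\hat P_t(e)$ be their empirical distribution. With unvisited rows contributing zero, define
$$\zeta_t(\theta)=\max_en_t(e)\|\hat P_t(e)-P^\theta(e)\|_1^2,\qquad\Xi=\max_{t\le T}\big(4+2\zeta_t(\theta^*)+2\zeta_t(\tilde\theta_t)\big).$$
Then $\|P^{\tilde\theta_t}(e)-P^{\theta^*}(e)\|_1^2\le\Xi/\max\{n_t(e),1\}$.

Let $e_{t,h}$ be the row visited in period $h$ of episode $t$. Telescoping the Bellman equations gives
$$Y_t=\mathbb E\Big[\sum_{h<H}\big(P^{\tilde\theta_t}(e_{t,h})-P^{\theta^*}(e_{t,h})\big)\cdot V^*_{h+1}(\cdot\,;\tilde\theta_t)\ \Big|\ \theta^*,\tilde\theta_t\Big].$$
These value functions lie in $[0,H]$, and $\sum_{t,h}1/\max\{n_t(e_{t,h}),1\}\le HSA(2+\log T)$. By Jensen and Cauchy–Schwarz,
$$\sum_t\mathbb EY_t^2\le H^4SA(2+\log T)\,\mathbb E\,\Xi.\tag{6}$$
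This inequality does not use exactness.

For $n$ independent draws from a law $P$ on $S$ points, $\Pr(n\|\hat P-P\|_1^2>x)\le2^Se^{-x/2}$ (Weissman et al., 2003). If the belief is exact, $\zeta_t(\tilde\theta_t)$ has the law of $\zeta_t(\theta^*)$. A union bound over rows, counts and episodes gives
$$\Pr(\Xi>4+4x)\le2HSAT^2\,2^Se^{-x/2}.\tag{7}$$
Hence $\mathbb E\,\Xi\le C(S+\log(2HSAT))$.

Exactness also makes $\theta^*$ and $\tilde\theta_t$ exchangeable, so $X_t$ and $Y_t$ in (2) have the same law. Since $0\le Z_t\le X_t+Y_t$, we get $\sum_t\mathbb EZ_t^2\le4\sum_t\mathbb EY_t^2\le B$. Finally, $\mathrm{Reg}^2\le T\sum_tZ_t^2$. ∎

Below we use the fact that, for $\gamma\le1/4$, the $\chi^2$-divergence between the coins $1/2\pm\gamma$ is $4\gamma^2/(1/4-\gamma^2)\le22\gamma^2$ in either direction.

**Lemma A.1.** *Suppose $\mu_1$ is supported on $\{\theta^+,\theta^-\}$, the truth is $\theta^+$, and $U=\mu_1(\theta^-)/\mu_1(\theta^+)$. Assume that:*

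- *an episode played with $\pi^*(\theta^-)$ has the same law in both models and has regret at least $\Delta$;*
- *an episode played with $\pi^*(\theta^+)$ visits at most one row on which the models differ, and that row is a coin $1/2\pm\gamma$ with $\gamma\le1/4$.*

*Then the conditional expected regret is at least $c\Delta\min\{1,U\}\min\{T,U/\gamma^2\}$.*

*Proof.* The odds $U_t=\mu_t(\theta^-)/\mu_t(\theta^+)$ form a martingale. They can change only when $\theta^+$ is sampled, so the conditional variance of an increment is at most
$$\frac{22\gamma^2U_t^2}{1+U_t}\le22\gamma^2U_t.$$
Thus $\mathrm{Var}(U_t)\le22\gamma^2(t-1)U$. By Chebyshev's inequality, $\Pr(U_t\ge U/2)\ge1/2$ whenever $t-1\le U/(176\gamma^2)$. On that event, $\theta^-$ is sampled with probability at least $\min\{1,U\}/3$. Summing over these $t$ proves the claim. ∎

## B Proof of Lemma 3.2

**Step 1: moments of $\xi$.** Let $\Gamma\sim\mathrm{Gamma}(K)$ be independent of $z$. Then $G=z\Gamma\sim\mathrm{Gamma}(M)$ and $\xi=\mathbb E[(M-G)/\sqrt M\mid z]$. Jensen's inequality gives
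$$\mathbb Ee^{2\xi}\le e^{2\sqrt M}(1+2/\sqrt M)^{-M}\le e^2,\qquad\mathbb E\xi^4\le3+6/M\le9.$$
Also $\mathbb E\xi=0$ and $\mathbb E\xi^2=(K-M)/(K+1)\in[0.6,1]$. Write $\xi_-=\max\{-\xi,0\}$. By Hölder's inequality,
$$\mathbb E\xi_-=\tfrac12\mathbb E|\xi|\ge\tfrac12(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge0.07.$$
Let $\mathcal E=\{0.02\le\xi_-\le50\}$. Since $\mathbb E\xi_-\le0.02+50\Pr(\mathcal E)+\mathbb E\xi^2/50$, we obtain $\Pr(\mathcal E)\ge6\cdot10^{-4}$.

**Step 2: part (b).** If the expert's action is fixed in advance, $\tilde g$ has the law of $g$. Summing over the two actions as in (1) gives $\mathbb EF(\tilde g)\le2\mathbb EF(g)$ for every $F\ge0$. Since $|g|\le|\xi|$ and $|g|\le\max\{\tau,\xi\}$, it follows that $\mathbb E\tilde g^2\le2$ and $\mathbb Ee^{2|\tilde g|}\le C$. Part (b) follows from $e^x\le1+x+x^2e^{|x|}/2$.

**Step 3: little is learned about $z$.** Let $(\tilde p,\tilde z)$ be the agent's sample. Given the true parameters, the data and $\tilde p$, couple $\tilde z$ maximally with a draw $z'$ from the prior. Then $z'$ is independent of the conditioning variables. Let $\xi'$ correspond to $z'$, and put $g'=\max\{\tilde p\xi',-\tau\}$.

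The coupling can fail only if the expert plays `risky`. So $\Pr(\tilde z\ne z')$ is at most the expected total variation distance between the posterior and prior of $z$ when `risky` is forced. In that experiment, the data depend on $z$ only through at most $n$ Bernoulli$(z)$ outcomes. Bounding KL by $\chi^2$, their mutual information with $z$ is at most
$$\frac{n\,\mathrm{Var}(z)}{\bar z(1-\bar z)}=\frac n{K+1}.$$
Pinsker's inequality gives $\Pr(\tilde z\ne z')\le\sqrt{n/K}$. Since $\mathbb E(g')^2\le1$, Cauchy–Schwarz gives
$$|\mathbb E\tilde g-\mathbb Eg'|\le C(n/K)^{1/4}.$$

**Step 4: selection of $p$.** The case $n=0$ is trivial, so let $n\ge1$. For fixed $p$, define
$$f(p)=\Pr(p\xi>-\tau),\qquad w(p)=\mathbb E\max\{p\xi,-\tau\}=\mathbb E(p\xi_--\tau)_+.$$
The function $f$ is nonincreasing and $w$ is nondecreasing.

Let $I_1,\dots,I_n$ be the Bernoulli$(p)$ outcomes that `risky` would produce, and let $\Sigma$ be their sum. Given $p$ and these outcomes, the expert plays `risky` with probability $f(p)$. If it does, $g'$ has conditional mean $\mathbb E[w(p)|\Sigma]$. Otherwise $g'$ has conditional mean $\bar g$. Therefore
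$$\mathbb Eg'=\bar g+\mathrm{Cov}\big(\mathbb E[f(p)|\Sigma],\ \mathbb E[w(p)|\Sigma]\big).$$

The law of $p$ given $\Sigma$ is stochastically increasing in $\Sigma$. The two arguments of the covariance are thus oppositely monotone functions of $\Sigma$, and their conditional covariance given $I_1$ is nonpositive. By the law of total covariance,
$$\mathbb Eg'-\bar g\le\mathrm{Cov}\big(\mathbb E[f(p)|I_1],\mathbb E[w(p)|I_1]\big)=\int_0^1(2p-1)f(p)\,dp\cdot\int_0^1(2p-1)w(p)\,dp.$$

Let $p_0=\min\{1,\tau/\xi_-\}$. The first integral equals $-\mathbb E[p_0(1-p_0)]$. Integrating by parts, the second equals $\mathbb E[\xi_-\int_{p_0}^1p(1-p)\,dp]$. Both expressions inside the expectations are nonnegative. On $\mathcal E$ we have $p_0\in[1/5000,1/2]$, so both exceed a positive absolute constant there. By Step 1 the product is at most $-c_0$, which together with Step 3 proves (a). ∎

## C Proof of Lemma 3.3

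Consider the experiment in which the expert always enters and then acts optimally. It agrees with the true experiment on $\{V(\theta^*)>v\}$, so it suffices to prove the lemma there. Write $\mathrm{avg}$ for the average over the $mk$ forks.

**The true value is high.** By (3), convexity of the square, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$V(\theta^*)\ge R(1-\bar z)^k\exp\big(k\delta(\mathrm{avg}\,g_e-\delta\,\mathrm{avg}\,g_e^2)\big).$$
The $g_e$ are independent with $\mathbb Eg_e^2\le1$, and $\delta\le M_0^{-1/2}$. For large $mk$ and $M_0$, Chebyshev's and Markov's inequalities give $\mathrm{avg}\,g_e-\delta\,\mathrm{avg}\,g_e^2\ge\bar g-c_0/20$ with probability at least $0.9$. In that case
$$V(\theta^*)-v\ge v\,k\delta c_0/20\ge cH/\sqrt M.$$

**Many forks are visited.** For every $\theta^*$, the expert survives each block with probability at least $(1-\bar z)(1-\tau\delta)\ge1-1/(2k)$. One demonstration therefore visits a given fork with probability at least $1/(2m)$. Let $F$ be the fraction of forks visited in $\mathcal D_0$. Since $L\ge m$, we have $\mathbb EF\ge1-e^{-1/2}>0.39$. As $F\le1$, this gives $\Pr(F\ge1/5)\ge0.23$.

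**The sampled value is low.** Let $n_e$ be the number of expert visits to fork $e$, let $\tilde g_e$ be computed from $\tilde\theta_1$, and let $\psi(n)$ be the mean of $\tilde g$ in Lemma 3.2. The belief is a product, so we may generate the parameters, the data and the sample one block at a time.

Condition on all earlier blocks and on the hub's allocations in the current block. The forks of the current block are then independent copies of the experiment in Lemma 3.2, with $n=n_e$. Iterating part (b) gives
$$\mathbb E\exp\Big(\lambda\sum_e(\tilde g_e-\psi(n_e))\Big)\le e^{C\lambda^2mk},\qquad0\le\lambda\le1.\tag{8}$$
Each block receives at most $L$ visits, and $L/(mK)\le1/(4M_0)$. By part (a) and concavity, for large $M_0$,
$$\mathrm{avg}\,\psi(n_e)\le\bar g-c_0F+C(4M_0)^{-1/4}\le\bar g-c_0F+c_0/20.$$

By (3) and $1+x\le e^x$, the event $V(\tilde\theta_1)\ge v$ implies $\mathrm{avg}\,\tilde g_e\ge\bar g-c_0/10$. If also $F\ge1/5$, then $\mathrm{avg}(\tilde g_e-\psi(n_e))\ge c_0/20$. Using (8) with a small constant $\lambda$, we get
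$$\Pr\big(F\ge1/5,\ V(\tilde\theta_1)\ge v\big)\le e^{-2c_1mk}$$
for an absolute $c_1>0$. Since $F$ is a function of $\mathcal D_0$, Markov's inequality gives
$$\Pr\big(F\ge1/5,\ \mu_1(V\ge v)>e^{-c_1mk}\big)\le e^{-c_1mk}\le0.03$$
for large $mk$. Both conclusions of the lemma therefore hold with probability at least $0.23-0.03-0.1=0.1$. ∎

## D Proof of Theorem 3.5

Condition on the truth being a lock, which has probability $1/2$. The expert always enters, and quitting costs $\gamma R$. If the demonstrations visit $m'$ distinct corridors, the agent's odds of the decoy against all locks are
$$U=A^{km'}\Lambda,$$
where $\Lambda$ is the likelihood ratio of the $L$ coin tosses. We have $\mathbb E[1/\Lambda]\le(1+22\gamma^2)^L$. Hence, independently of $m'$, with probability at least $1/2$,
$$\Lambda\ge\tfrac12e^{-22L\gamma^2}.\tag{9}$$

(a) Take $k=\lfloor H/2\rfloor-1\ge H/5$, so that $R\ge H/2$. Put $d=\frac14mk\log A$ and $\gamma=\frac18\min\{1,\sqrt{d/L}\}$. Since $\mathbb Em'\ge(1-1/e)m$ and $m'\le m$, we have $m'\ge m/4$ with probability at least $1/2$. Together with (9), this gives $U\ge e^{d/2}/2$.

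The belief is unchanged while the agent quits. The expected number of episodes in which it quits is therefore at least
$$\sum_{t=1}^T\Big(\frac U{1+U}\Big)^t\ge c\min\{T,U\}.$$
Since $\gamma\ge c\min\{1,\sqrt{SH\log A/L}\}$, the claim follows.

(b) Take $k=H-2$, so that $R=1$, and let $\gamma=\frac14\min\{L^{-1/2},\sqrt{A^{mk}/T}\}$. All corridors are visited with probability at least $m!/m^m\ge e^{-m}$. In that case the belief is supported on the true lock and the decoy, and (9) gives $U\ge A^{mk}/8$. The correct actions open the doors in both models, so Lemma A.1 applies with $\Delta=\gamma$. Since $U/\gamma^2\ge T$, the conditional regret is at least $c\gamma T$. ∎

## E Proof of Lemma 4.2

Up to a term that does not depend on $a$, the optimal action value at `main` in model $\theta^\pm$ is $r_h(a)\pm\gamma\epsilon_h(a)$. Again up to such a term, this equals $x_{h,a}/\beta$ in $\theta^+$ and $y_{h,a}/(\rho\beta)$ in $\theta^-$. So in $\theta^+$ the expert draws its action from $\sigma(x_h)$. The agent believes that the action is drawn from $\sigma(\rho x_h)$ in $\theta^+$ and from $\sigma(y_h)$ in $\theta^-$.

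The best entering policy for $\theta^-$ tosses the unknown coin with probability at least $1/2$, so $V^+\ge V^-+\gamma$. Since $1/(\rho\beta)\le\gamma/2$, quitting is optimal in $\theta^-$ and costs at least $\gamma/2$ in $\theta^+$. Lemma A.1 thus applies with $\Delta=\gamma/2$.

We now bound the agent's odds of $\theta^-$ against $\theta^+$. In its model of $\theta^-$, `enter` has probability at least $1/(eA)$. Every other initial action is at least as likely in its model of $\theta^-$ as in its model of $\theta^+$. A coin toss multiplies the odds by at least $1/3$. Hence, for every dataset,
$$\frac{\mu_1(\theta^-)}{\mu_1(\theta^+)}\ge(9A)^{-L}\prod_{(h,\texttt{main},a)\in\mathcal D_0}\frac{\sigma_a(y_h)}{\sigma_a(\rho x_h)}.\tag{10}$$

With probability at least $\frac12A^{-L}(1-\epsilon)^N\mathsf p(\mathbf a)$, the truth is $\theta^+$, every demonstration is at `main` in periods $1,\dots,k$, and the actions taken there form the array $\mathbf a$. On this event the odds are at least $U(\mathbf a)$. Apply Lemma A.1 and sum over $\mathbf a$. ∎

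## F Proof of Theorem 4.3

(a) The upper bound follows from Lemma 4.1, since $\log B=o(N)$. For the lower bound, let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points
$$\big(\mathrm{KL}(\sigma(y)\|\sigma(x)),\ \mathrm{KL}(\sigma(y)\|\sigma(\rho x))\big),\qquad x,y\in\mathbb R^A.$$
Fix $(d_1,d_2)\in\mathcal C$. It is a convex combination of the points of finitely many pairs $(x,y)$. Assign these pairs to the periods $1,\dots,k$ in the same proportions, up to rounding.

By Chebyshev's inequality, under $\mathsf q$ we have $N^{-1}\log(\mathsf q/\mathsf p)\to d_1$ and $N^{-1}\log(\mathsf q/\tilde{\mathsf p})\to d_2$ in probability. Also $L=o(N)$. So there is a set of arrays with $\mathsf p$-mass at least $e^{-Nd_1-o(N)}$ on which $U(\mathbf a)\ge e^{Nd_2-o(N)}$.

Apply Lemma 4.2 with $\epsilon=1/H$, $\gamma=\frac14\min\{1,\sqrt{e^{Nd_2}/T}\}$ and $\beta$ large. This gives $\mathfrak R_\rho\ge e^{-Nd_1-o(N)}\gamma T$, and therefore
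$$\liminf\frac{\log\mathfrak R_\rho}N\ge\min\Big\{\omega,\frac{\omega+d_2}2\Big\}-d_1=\min_{1/2\le u\le1}\big[u\omega+(1-u)d_2-d_1\big].$$

The bracket is affine in $u$ and in $(d_1,d_2)$, the interval is compact, and $\mathcal C$ is convex. By the minimax theorem (Sion, 1958), the supremum over $\mathcal C$ can be exchanged with the minimum over $u$. For positive probability vectors $p,\tilde p,q$,
$$(\alpha-1)\mathrm{KL}(q\|\tilde p)-\alpha\,\mathrm{KL}(q\|p)=\sum_aq_a\log\frac{p_a^\alpha\tilde p_a^{1-\alpha}}{q_a}\le\log\sum_ap_a^\alpha\tilde p_a^{1-\alpha},$$
with equality when $q_a\propto p_a^\alpha\tilde p_a^{1-\alpha}$. Taking $\alpha=1/u$ gives
$$\sup_{\mathcal C}\,[(1-u)d_2-d_1]=u\log\kappa_{1/u}(\rho),\qquad0<u\le1.\tag{11}$$
This proves (5).

The left side of (11) is convex in $u$. For $\rho<2$, it is finite near $u=1/2$ by (4), so its slope there is finite. For large $\omega$ the minimum is thus at $u=1/2$, as claimed in Remark 4.4(a).

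(b) Take $x_h=y_h=x=(1,0,\dots,0)$, $\gamma=1/4$ and $\epsilon=1/(2H)$. This instance does not depend on $L$ or $T$, and it is valid for $\beta\ge16(1+1/\rho)H$. Let $d=\mathrm{KL}(\sigma(x)\|\sigma(\rho x))>0$, and let $\ell$ be the logarithm of the product in (10).

Under $\theta^+$, a demonstration visits `main` at least $k/(2A)$ times in expectation. Hence $\mathbb E\ell\ge dkL/(2A)$. Also $\ell\le C'kL$ for some $C'=C'(\rho,A)$. It follows that $\ell\ge dkL/(4A)$ with probability at least $d/(4AC')$. For large $H$, the odds in (10) are then at least $e^{c'N}$, and Lemma A.1 gives the claim.

(c) For the upper bound, apply Lemma 4.1 and (4) with $\alpha=\rho/(\rho-1)\in(1,2)$.

For the lower bound, let $x_1=(-\rho^{-1}\log T,0,\dots,0)$, and let all other $x_h$ and all $y_h$ be zero. Take $\gamma=1/4$, $\epsilon=1/2$ and $\beta$ large. Choose an array $\mathbf a$ in which action 1 occurs exactly once in period 1. Then
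$$\mathsf p(\mathbf a)\ge A^{-N}T^{-1/\rho},\qquad\tilde{\mathsf p}(\mathbf a)\le1/T,\qquad\mathsf q(\mathbf a)\ge A^{-N}.$$
So $U(\mathbf a)=\Omega(T)$, and Lemma 4.2 gives $\mathfrak R_\rho=\Omega(T^{1-1/\rho})$. ∎
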